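# RECOVERY OF TRANSVERSAL EDGES IN PARAMETER IDENTIFICATION BY ENERGY LEAST SQUARES WITH PIECEWISE SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the energy least squares estimate of a scalar diffusion coefficient can be discontinuous under total variation regularization. For square integrable sources and data that are piecewise $W^{2,\infty}$ with respect to a smooth interface, we prove that every edge crossed by the computed flux lies on a jump of the data gradient, and we bound its size. Edges tangent to the flux can be spurious. If the noise is also bounded in this piecewise class, has energy norm at most $\delta$, and the regularization parameter is of order $\delta^2$, then the contrast across the true interface converges at the rate $\delta^{1/4}$ in a local flux-weighted $L^2$ norm. Finally, for a standard parameter choice, we prove convergence in the norm of BV. This requires, in addition, that the exact coefficient be the unique solution of least variation, be Sobolev off the interface, and have level sets transversal to the flux, and that the data converge locally in $C^2$ off the interface. No source or smallness condition is used.

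**Keywords.** Energy least-squares; Jump set; Parameter identification; Strong convergence; Total variation.

## 1. INTRODUCTION

In many identification problems, the most useful information about a material parameter is the position and the contrast of its discontinuities. These mark the boundary of an inclusion or the contact between two geological layers. The prototype is the recovery of $a$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

from a measurement $z$ of the solution $u(a)$. The energy least squares (ELS) functional of Knowles [13] and Zou [16], put in abstract form by Gockenbach and Khan [9], makes this a convex problem. With the total variation as regularizer, one minimizes

$$\frac12\int_\Omega a\,|\nabla(u(a)-z)|^2+\kappa\,\mathrm{TV}(a). \tag{1.2}$$

We first review what is known about the minimizers. Hào and Quyen [11] obtained convergence rates under a source condition. Hào, Khan, and Reich [10] extended them to general trilinear forms and convex regularizers: for noise level $\delta$ and $\kappa\sim\delta$, the Bregman distance and the residual are $O(\delta)$, with no smallness condition. For linear inverse problems, source conditions also give Hausdorff convergence of level sets [12] and, under a nondegeneracy assumption, recovery of shapes up to small deformations [7]. None of these modes of convergence separates a correct edge from a slightly displaced one.

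Exact information on edges is available in denoising. The basic result is due to Caselles, Chambolle, and Novaga [5].

**Theorem 1.1.** *Let $h\in \mathrm{BV}(\Omega)\cap L^\infty(\Omega)$, and let $v$ minimize $\frac12\|v-h\|_{L^2}^2+\kappa\mathrm{TV}(v)$. Then, up to a set of zero surface measure, $v$ jumps only where $h$ jumps, and by no more than $h$ does.*

Valkonen [15] and Chambolle and Łasica [6] extended jump inclusion to large classes of regularizers by combining inner variations with convexity. Their fidelity terms compare the unknown with the data pointwise. In (1.2), the data are compared with $u(a)$, which depends on $a$ nonlinearly and nonlocally.

This leaves a natural question: does the ELS estimate put its edges in the right place? For piecewise smooth data, we show that the answer depends on the direction of the flux $a\nabla u$.

- For every $\kappa>0$, the computed state is locally $H^2$ wherever the data are locally $W^{2,\infty}$. An edge crossed by the computed flux must lie on a jump of $|\nabla z|^2$, which determines its sign and bounds its size (Theorems 3.1 and 3.2).
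- For uniformly piecewise smooth noise and a suitable choice of $\kappa$, true edges crossed by the exact flux reappear on the true interface itself, with a rate for their contrast (Theorem 4.1).
- Under further assumptions of uniqueness, transversality, and regularity, the estimates converge in the norm of BV (Theorem 4.2).
- An edge tangent to the flux can be displaced, and then norm convergence fails (Example 4.1).

To our knowledge, these are the first results of this kind for identifying the leading coefficient of an elliptic equation. The use of two opposite inner variations comes from [6, 15]. Related regularity of the state, and of the coefficient along the flux, was obtained by Casado-Díaz [4] for an optimal design problem without a TV term. Our new tools are identity (3.2), which makes inner variations control the state, and a Rellich-type estimate on hypersurfaces that is uniform as $\kappa\to0$.

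## 2. OPTIMIZATION FORMULATION FOR THE INVERSE PROBLEM

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We allow $N\geq1$ simultaneous experiments. Thus states take values in $\mathbb R^N$, the gradient $\nabla v$ is an $N\times d$ matrix, and $\partial_Xv:=(\nabla v)X$. For $0<c_1<c_2$, set

$$T(a,u,v):=\int_\Omega a\,\nabla u:\nabla v,\qquad A:=\{a\in \mathrm{BV}(\Omega)\mid c_1\le a\le c_2\}.$$

The following assumptions hold throughout.

$(\mathbb C_1)$: $V$ is a closed subspace of $H^1(\Omega;\mathbb R^N)$ containing $H^1_0$, on which $\|v\|_V:=\|\nabla v\|_{L^2}$ is an equivalent norm.

$(\mathbb C_2)$: $m\in V^*$, and there is $f\in L^2(\Omega;\mathbb R^N)$ with $m(v)=\int f\cdot v$ for $v\in H^1_0$.

$(\mathbb C_3)$: $\Sigma_0\subset\Sigma$ are relatively closed in $\Omega$, $\mathcal H^{d-1}(\Sigma_0)=0$, and $\Gamma:=\Sigma\setminus\Sigma_0$ is a smooth embedded hypersurface without boundary, possibly empty.

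The set $\Sigma_0$ allows for corners and junctions. For $a\in A$, the state $u(a)\in V$ is defined by

$$T(a,u(a),v)=m(v)\quad\text{for every }v\in V. \tag{2.1}$$

We call $z\in V$ *piecewise regular* if $z\in W^{2,\infty}(O\setminus\Gamma)$ for every open $O\Subset\Omega\setminus\Sigma_0$. A family is *uniformly piecewise regular* if it is bounded in each of these spaces. By transmission regularity [14, Chapter 4], $u(\bar a)$ is piecewise regular when $\bar a$ and $f$ are smooth off $\Sigma$ and smooth up to $\Gamma$ from each side.

Given $z\in V$ and $\kappa>0$, we write $g:=|\nabla z|^2$ and consider

$$\min_{a\in A}\ J(a)+\kappa\mathrm{TV}(a),\qquad J(a):=\tfrac12T(a,u(a)-z,u(a)-z). \tag{2.2}$$

We recall the basic properties of this problem; compare [10, Theorem 2.1].

**Lemma 2.1.** *Problem (2.2) has a solution, and all solutions have the same state. An element $a\in A$ is a solution if and only if*

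$$\int_\Omega(|\nabla u(a)|^2-g)(b-a)\le2\kappa\,[\mathrm{TV}(b)-\mathrm{TV}(a)]\quad\text{for every }b\in A. \tag{2.3}$$

*Proof.* The bound $c_1\|u(b)-u(a)\|_V\le\|(b-a)\nabla u(a)\|_{L^2}$ shows that $u$ is continuous on $A$ for the $L^1$ topology. Existence follows from compactness in BV. Since $2J(b)=T(b,z,z)-2m(z)+m(u(b))$, we have

$$2J(b)-2J(a)=\int_\Omega(b-a)(g-|\nabla u(a)|^2)+T(b,u(b)-u(a),u(b)-u(a)).$$

The last term is nonnegative, and it is $O(t^2)$ when $b$ is replaced by $a+t(b-a)$. This proves the characterization (2.3). If $a$ and $b$ are both solutions, that term must vanish. □

We use standard facts on BV functions from [3]. We write $Da=\nu_a|Da|=\nabla a\,dx+D^sa$. The measure $|Da|$ vanishes on $\mathcal H^{d-1}$-null sets. Sobolev functions are identified with their precise representatives, which are defined $\mathcal H^{d-1}$-a.e.

Near a point of $\Gamma$ we use a *normal chart*

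$$U=\{y+rn(y)\mid y\in\Gamma',\ |r|<r_0\}\Subset\Omega\setminus\Sigma_0 .$$

Here $\Gamma'$ is a small disc in $\Gamma$, and $(y,r)$ are smooth coordinates on a neighborhood of $\overline U$ in which $\Gamma=\{r=0\}$. We put $n=\nabla r$, $U^\pm=U\cap\{\pm r>0\}$, and $\nabla_\tau v=\nabla v\,(I-n\otimes n)$. The volume element is $\omega(y,r)\,d\mathcal H^{d-1}(y)\,dr$, where $\omega$ is smooth and positive and $\omega(y,0)=1$.

Subscripts $\pm$ denote traces from $U^\pm$, and $[a]:=a_+-a_-$. For $a\in A$, we have $a(y,r)\to a_\pm(y)$ as $r\to0^\pm$ for a.e. $y$. We also use the trace inequality

$$\|v(\cdot,r)\|_{L^2(\Gamma')}^2\le C\|v\|_{L^2(U^\pm)}\|v\|_{H^1(U^\pm)},\qquad 0\le\pm r<r_0. \tag{2.4}$$

## 3. NEW JUMP ESTIMATES FOR THE INVERSE PROBLEM

In this section, $z$ is piecewise regular but need not be attainable. We let $a$ solve (2.2) and set $u=u(a)$ and $e=u-z$. Constants may depend on the fixed objects of Section 2 and on the chosen vector fields, charts, and cutoffs. They depend on $\kappa$, $a$, and $z$ only through *upper* bounds for $\kappa$, $\mathrm{TV}(a)$, $\|z\|_V$, and the local $W^{2,\infty}$ norms of $z$.

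Let $X\in C_c^\infty(\Omega;\mathbb R^d)$ have flow $\Phi_t$. For any function $v$, write $v_t:=v\circ\Phi_t$. Set

$$w^t:=u_t-u\in H_0^1,\qquad M(t):=\Big(\frac{D\Phi_tD\Phi_t^{\top}}{\det D\Phi_t}\Big)\circ\Phi_{-t}.$$

Then $M(0)=I$ and $M'(0)=DX+DX^\top-(\operatorname{div}X)I$. A change of variables gives

$$G(t):=\int g\,(a_t+a_{-t}-2a)=\int(g-g_t\det D\Phi_t)(a_t-a). \tag{3.1}$$

**Lemma 3.1.** *The identity*

$$\int(a_t-a)|\nabla u|^2=\int a_t|\nabla w^t|^2+2\int f\cdot w^{-t}+\int a\nabla u\,(M(t)-I):(\nabla u+2\nabla w^{-t}) \tag{3.2}$$

*holds for every element of $A$ and its state. For a solution of (2.2) and small $t>0$,*

$$\int a_t|\nabla w^t|^2+\int a_{-t}|\nabla w^{-t}|^2\le G(t)+Ct\,\big(t+\|w^t\|_V+\|w^{-t}\|_V\big). \tag{3.3}$$

*Proof.* Since $u=u_t-w^t$ and $w^t=-(w^{-t})_t$,

$$T(a_t,u,u)=T(a_t,w^t,w^t)+T\big(a_t,u_t,(u+2w^{-t})_t\big).$$

By a change of variables, $T(a_t,u_t,v_t)=\int a\nabla u\,M(t):\nabla v$. Testing (2.1) with $w^{-t}$ now gives (3.2).

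Next, $a_t\in A$, and $\mathrm{TV}(a_t)=\int|(\operatorname{cof}D\Phi_{-t})\nu_a|\,d|Da|$ is smooth in $t$. Adding (2.3) for $b=a_t$ and $b=a_{-t}$, we obtain

$$\int(a_t+a_{-t}-2a)|\nabla u|^2\le G(t)+C\kappa t^2. \tag{3.4}$$

Insert (3.2) for $t$ and $-t$. We have $M(\pm t)-I=O(t)$, $M(t)+M(-t)-2I=O(t^2)$, and

$$\|w^t+w^{-t}\|_{L^2}=\|w^{-t}-(w^{-t})_t\|_{L^2}\le Ct\|w^{-t}\|_V.$$

These bounds yield (3.3). □

Our first result describes the estimate away from the interface. It covers both the jump part and the Cantor part of $Da$.

**Theorem 3.1.** *If $X\in C_c^\infty(\Omega\setminus\Sigma_0;\mathbb R^d)$ is tangent to $\Gamma$, then $\partial_Xu\in H_0^1$ and $\|\partial_Xu\|_V\le C$. In particular, $u\in H^2_{\rm loc}(\Omega\setminus\Sigma)$, and $\|\nabla_\tau u\|_{H^1(U)}\le C$ in every normal chart. Moreover, in $\Omega\setminus\Sigma$,*

$$(\nabla u)\nu_a=0\quad|D^sa|\text{-a.e.},\qquad(\nabla u)\nabla a=-f-a\Delta u\quad\text{a.e.} \tag{3.5}$$

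*Proof.* Trajectories that start off $\Gamma$ never meet $\Gamma$. Hence $|g-g_t\det D\Phi_t|\le Ct$. Since $\|a_t-a\|_{L^1}\le Ct\,\mathrm{TV}(a)$, formula (3.1) gives $G(t)\le Ct^2$. By (3.3), $\|w^{\pm t}\|_V\le Ct$. As $w^t/t\to\partial_Xu$ in $L^2$, the first assertion follows. The two special cases follow by taking fields supported off $\Sigma$, and cutoffs of the columns of $I-n\otimes n$.

To prove (3.5), fix a component $u^i$ and a function $\vartheta\in C_c^\infty(\mathbb R^{N\times d})$. The field $W=\vartheta(\nabla u)\nabla u^i$ is bounded and lies in $H^1_{\rm loc}(\Omega\setminus\Sigma)$. Testing the $i$th equation with $\varphi\,\vartheta(\nabla u)$, where $\varphi\in C_c^\infty(\Omega\setminus\Sigma)$, gives

$$\operatorname{div}(aW)=-\vartheta(\nabla u)f^i+a\nabla u^i\cdot\nabla(\vartheta(\nabla u)).$$

The product rule for bounded BV functions gives $\operatorname{div}(aW)=W\cdot Da+a\operatorname{div}W\,dx$. Therefore

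$$\vartheta(\nabla u)\,\nabla u^i\cdot Da=-\vartheta(\nabla u)(f^i+a\Delta u^i)\,dx.$$

Separate the singular and absolutely continuous parts, and let $\vartheta$ equal one on larger and larger balls. □

To reach $\Gamma$, we need to control the normal derivative on hypersurfaces arbitrarily close to it.

**Lemma 3.2.** *In a normal chart, for every compact $K\subset\Gamma'$,*

$$\operatorname*{ess\,sup}_{0<|r|<r_0}\|\nabla e(\cdot,r)\|_{L^2(K)}^2\le C\big(\|e\|_V^{1/2}+\kappa\big). \tag{3.6}$$

*Furthermore, there is a normal flux $j\in L^2_{\rm loc}(\Gamma';\mathbb R^N)$ such that, as $r\to0^\pm$ outside a null set,*

$$\partial_nu(\cdot,r)\rightharpoonup j/a_\pm\quad\text{in }L^2(K). \tag{3.7}$$

*Proof.* Let $X\in C_c^\infty(\Omega\setminus\Sigma;\mathbb R^d)$. By (2.3), the function

$$t\mapsto\int(|\nabla u|^2-g)(a_t-a)-2\kappa\mathrm{TV}(a_t)$$

has a maximum at $0$. Using (3.2) and $\|w^{\pm t}\|_V=O(t)$, we can differentiate it there and obtain

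$$\int\Big(2a\nabla u:(\nabla u\,DX)-a|\nabla u|^2\operatorname{div}X+a\operatorname{div}(gX)-2f\cdot\partial_Xu\Big)+2\kappa P(X)=0,$$

where $P(X):=\int(\operatorname{div}X-\nu_a\cdot DX\nu_a)\,d|Da|$. Subtracting twice (2.1), tested with $\partial_Xz\in H_0^1$, gives

$$\int a\Big((g-|\nabla u|^2)\operatorname{div}X+2\nabla u:(\nabla e\,DX)\Big)+2\kappa P(X)=2\int\big(f\cdot\partial_Xe+a\nabla e:\partial_X\nabla z\big). \tag{3.8}$$

Every term now contains a factor $\nabla e$ or $\kappa$.

Take $X=\chi(r)\phi(y)n$, where $\chi\in C_c^\infty(0,r_0)$, $0\le\phi\in C_c^\infty(\Gamma')$, and $\phi=1$ on $K$. Then $DX=\chi'\phi\,n\otimes n+\chi D(\phi n)$. The terms of (3.8) containing $\chi'$ add up to $\int\chi'\phi\,d\mu$, where

$$\mu:=a\big(|\partial_ne|^2+|\nabla_\tau z|^2-|\nabla_\tau u|^2\big)dx+2\kappa\big(1-(\nu_a\cdot n)^2\big)|Da|.$$

With $\varepsilon:=\|e\|_V+\kappa$, it follows that

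$$\Big|\int\chi'(r)\phi\,d\mu\Big|\le C\varepsilon\|\chi\|_\infty,\qquad|\mu|(U^+)\le C\varepsilon,$$

where $C$ does not depend on $\chi$. Thus the image of $\phi\mu$ under $(y,r)\mapsto r$ has a BV density on $(0,r_0)$ whose $L^1$ norm and variation are at most $C\varepsilon$. This density is therefore bounded by $C\varepsilon$. The second part of $\mu$ is nonnegative, so for a.e. $r\in(0,r_0)$,

$$\int_{\Gamma'}\phi\,\omega a\,|\partial_ne|^2(\cdot,r)\le C\varepsilon+C\int_{\Gamma'}\big(|\nabla_\tau e|+|\nabla_\tau e|^2\big)(\cdot,r).$$

Theorem 3.1 and (2.4) give $\|\nabla_\tau e(\cdot,r)\|^2_{L^2(\Gamma')}\le C\|e\|_V$. This proves (3.6) for $r>0$. The other side follows by reversing $n$.

Finally, test (2.1) with $\chi(r)\varphi(y)$, where $\chi\in C_c^\infty(-r_0,r_0)$ and $\varphi\in C_c^\infty(\Gamma';\mathbb R^N)$. This shows that

$$r\mapsto\int_{\Gamma'}(\omega a\,\partial_nu)(\cdot,r)\cdot\varphi\quad\text{belongs to }H^1(-r_0,r_0). \tag{3.9}$$

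Use a countable dense family of $\varphi$ and the bound (3.6). We conclude that $a\partial_nu(\cdot,r)$ has the same weak limit $j$ from both sides. Since $1/a(\cdot,r)\to1/a_\pm$ boundedly a.e., (3.7) follows. □

We can now prove the counterpart of Theorem 1.1.

**Theorem 3.2.** *At $\mathcal H^{d-1}$-a.e. point of $\Gamma$ where $a$ jumps, with the sides labeled so that $a_+>a_-$,*

$$|j|^2\Big(\frac1{a_-^2}-\frac1{a_+^2}\Big)\le|\nabla z|_-^2-|\nabla z|_+^2. \tag{3.10}$$

*Proof.* In a normal chart, take $X=\chi(r)\phi(y)n$ with cutoffs $0\le\chi,\phi\le1$ and $\chi=1$ near $0$. For small $r$ and $t$, the flow is $\Phi_t(y,r)=(y,r+t\phi(y))$.

Up to a null set, the points that cross $\Gamma$ by time $t>0$ form the strip $S_t=\{-t\phi(y)<r<0\}$. As in Theorem 3.1, its complement contributes $O(t^2)$ to (3.1). Substituting $r=t\rho$ in the strip and using dominated convergence, we get

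$$\frac{G(t)}t\to\int_{\Gamma'}\phi\,(g_--g_+)(a_+-a_-). \tag{3.11}$$

In particular, (3.3) gives $\|w^{\pm t}\|_V=O(\sqrt t)$, so its last term is $o(t)$.

Let $p^t(y,\rho):=\partial_nu(y,t\rho)$. By Lemma 3.2, $p^t$ converges weakly in $L^2(\operatorname{supp}\phi\times(-1,1))$ to the function equal to $j/a_\pm$ for $\pm\rho>0$. On $\{-\phi(y)<\rho<0\}$, we therefore have

$$\partial_nw^t(y,t\rho)=p^t(y,\rho+\phi(y))-p^t(y,\rho)\rightharpoonup j\,(a_+^{-1}-a_-^{-1}).$$

On the same set, $(\omega a_t)(y,t\rho)\to a_+(y)$ boundedly a.e. Weak lower semicontinuity yields

$$\liminf_{t\to0^+}\frac1t\int a_t|\nabla w^t|^2\ge\int_{\Gamma'}\phi\,a_+|j|^2(a_+^{-1}-a_-^{-1})^2.$$

The same argument for $w^{-t}$, on $\{0<r<t\phi\}$, gives the factor $a_-$ in place of $a_+$. Combining these bounds with (3.3) and (3.11), and using that $\phi$ is arbitrary, we obtain

$$(a_++a_-)(a_+^{-1}-a_-^{-1})^2|j|^2\le(g_--g_+)(a_+-a_-)\quad\text{a.e. on }\Gamma'.$$

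This inequality is unchanged when the sides are exchanged. Dividing by $a_+-a_->0$ proves (3.10). □

**Remark 3.1.** Let $\bar a\in A$ have a piecewise regular state $\bar z$. Property (3.9) uses only the state equation. Hence the exact normal flux

$$\bar j:=\bar a_+\partial_n\bar z_+=\bar a_-\partial_n\bar z_-$$

is well defined. For $z=\bar z$, the right side of (3.10) equals $|\bar j|^2(\bar a_-^{-2}-\bar a_+^{-2})$. Theorems 3.1 and 3.2 then say that, for every $\kappa>0$ and up to an $\mathcal H^{d-1}$-null set, each edge of $a$ carrying a nonzero normal flux is an edge of $\bar a$ with the same orientation.

## 4. NEW CONVERGENCE RESULTS FOR THE INVERSE PROBLEM

We now show that the true edges do appear. Let $\bar a\in A$ and $\bar z=u(\bar a)$. We impose the following condition on the contaminated data.

$(\mathbb D_1)$: $\|z_\delta-\bar z\|_V\le\delta$, and the family consisting of $\bar z$ and all $z_\delta$ is uniformly piecewise regular.

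Let $a_{\kappa,\delta}$ solve (2.2) with data $z_\delta$. The interface is not an input of that problem. Comparison with $\bar a$ gives

$$\frac{c_1}2\|u(a_{\kappa,\delta})-z_\delta\|_V^2+\kappa\mathrm{TV}(a_{\kappa,\delta})\le\frac{c_2}2\delta^2+\kappa\mathrm{TV}(\bar a). \tag{4.1}$$

We measure the contrast of an edge by $[\log a]=\log(a_+/a_-)$.

**Theorem 4.1.** *Assume $(\mathbb D_1)$, and let $\kappa$ and $\delta^2/\kappa$ stay bounded. For every compact $K\subset\Gamma$,*

$$\int_K|\bar j|^2\,\big|[\log a_{\kappa,\delta}]-[\log\bar a]\big|^2\,d\mathcal H^{d-1}\le C\big(\|u(a_{\kappa,\delta})-z_\delta\|_V^{1/2}+\kappa+\delta\big)\le C'\kappa^{1/4}, \tag{4.2}$$

*with constants independent of $\kappa$ and $\delta$. In particular, the integral is $O(\sqrt\delta)$ for $\kappa\sim\delta^2$.*

*Proof.* Write $a=a_{\kappa,\delta}$, and let $\mathcal E$ be the quantity in parentheses in (4.2). By (4.1), $\mathrm{TV}(a)$ is bounded and the residual is $O(\sqrt\kappa)$. Hence the constants of Section 3 are uniform, and $\mathcal E\le C\kappa^{1/4}$.

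By a finite covering, we may assume that $K$ lies in one chart. Lemma 3.2 and weak lower semicontinuity give

$$\|j/a_\pm-(\partial_nz_\delta)_\pm\|_{L^2(K)}^2\le C\mathcal E.$$

Applying (2.4) to $\nabla(z_\delta-\bar z)$ gives

$$\|(\partial_nz_\delta)_\pm-\bar j/\bar a_\pm\|_{L^2(K)}^2\le C\delta.$$

Thus $\|j-\bar j\,a_\pm/\bar a_\pm\|^2_{L^2(K)}\le C\mathcal E$ for both signs. The triangle inequality eliminates $j$:

$$\int_K|\bar j|^2\Big|\frac{a_+}{\bar a_+}-\frac{a_-}{\bar a_-}\Big|^2\le C\mathcal E.$$

The logarithm is Lipschitz on $[c_1/c_2,c_2/c_1]$, so (4.2) follows. □

Suppose that $|\bar j|\,|[\bar a]|$ has a positive lower bound on $K$ and that $\kappa\sim\delta^2$. By (4.2), the part of $K$ where the estimate fails to jump in the correct direction has measure $O(\sqrt\delta)$. The same rates hold for $\kappa\sim\delta$ whenever the residual is $O(\delta)$, as it is under the source condition of [10].

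For convergence in norm, we add three assumptions.

$(\mathbb D_2)$: $\bar a$ is the unique minimizer of TV on $\{b\in A\mid u(b)=\bar z\}$, and $\bar a\in W^{1,1}_{\rm loc}(\Omega\setminus\Sigma)$.

$(\mathbb D_3)$: $\bar z$ and $z_\delta$ belong to $C^2(\Omega\setminus\Sigma)$, and $z_\delta\to\bar z$ in $C^2_{\rm loc}(\Omega\setminus\Sigma)$ as $\delta\to0$.

$(\mathbb D_4)$ (transversality): $(\nabla\bar z)\nabla\bar a\ne0$ a.e. on $\{\nabla\bar a\ne0\}$, and $\bar j\ne0$ at $\mathcal H^{d-1}$-a.e. point of $\Gamma$ where $[\bar a]\ne0$.

**Theorem 4.2.** *Assume $(\mathbb D_1)$–$(\mathbb D_4)$. If $\kappa_k\to0$ and $\delta_k^2/\kappa_k\to0$, then*

$$\|a_{\kappa_k,\delta_k}-\bar a\|_{\mathrm{BV}(\Omega)}\to0.$$

*Proof.* Write $a_k=a_{\kappa_k,\delta_k}$, $u_k=u(a_k)$, $g_k=|\nabla z_{\delta_k}|^2$, and $\bar g=|\nabla\bar z|^2$. By (4.1), compactness, and $(\mathbb D_2)$,

$$u_k\to\bar z\ \text{ in }V,\qquad a_k\to\bar a\ \text{ in }L^1,\qquad\mathrm{TV}(a_k)\to\mathrm{TV}(\bar a). \tag{4.3}$$

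The argument below applies to every subsequence, so we may pass to further subsequences freely.

*Step 1: the states converge in $H^2_{\rm loc}(\Omega\setminus\Sigma)$.* Fix $X\in C_c^\infty(\Omega\setminus\Sigma;\mathbb R^d)$. Let $b\in A$ have a state $u$ with $v:=\partial_Xu\in H^1$. Then $w^t=\int_0^tv_s\,ds$. Hence $w^t/t\to v$ in $H^1$, and $(w^t+w^{-t})/t^2\to\partial_Xv$ in $L^2$. By (3.2), the quotient $t^{-2}\int(b_t+b_{-t}-2b)|\nabla u|^2$ tends to

$$Q(b):=\int\Big(2b|\nabla v|^2+2f\cdot\partial_Xv+b\nabla u\,M''(0):\nabla u-4b\nabla u\,M'(0):\nabla v\Big).$$

On the other hand, $(b_t-b)/t\to X\cdot Db$ weakly as measures. For $\gamma\in C^1(\Omega\setminus\Sigma)$, the change of variables in (3.1) therefore gives

$$t^{-2}\int\gamma\,(b_t+b_{-t}-2b)\to-\int\operatorname{div}(\gamma X)\,X\cdot dDb.$$

Apply these limits to $a_k$, using (3.4), and to $\bar a$, with $\gamma=\bar g$. We obtain

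$$Q(a_k)\le-\int\operatorname{div}(g_kX)X\cdot dDa_k+C\kappa_k,\qquad Q(\bar a)=-\int\operatorname{div}(\bar gX)X\cdot dD\bar a.$$

By $(\mathbb D_3)$ and (4.3), $\limsup Q(a_k)\le Q(\bar a)$.

Theorem 3.1 shows that $v_k:=\partial_Xu_k$ converges weakly in $H_0^1$ to $\bar v:=\partial_X\bar z$. Also, $a_k\nabla u_k\to\bar a\nabla\bar z$ in $L^2$. The last three terms of $Q(a_k)$ thus converge, and

$$\limsup\int a_k|\nabla v_k|^2\le\int\bar a|\nabla\bar v|^2.$$

Expanding the square shows that $\int a_k|\nabla(v_k-\bar v)|^2\to0$, which proves the claim. By (3.5),

$$(\nabla u_k)\nabla a_k\to-f-\bar a\Delta\bar z=(\nabla\bar z)\nabla\bar a\quad\text{in }L^2_{\rm loc}(\Omega\setminus\Sigma). \tag{4.4}$$

*Step 2: the gradients align.* Put $\ell_k=\log a_k$ and $\bar\ell=\log\bar a$. Both $\log s$ and $s/c_1-\log s$ are nondecreasing on $[c_1,c_2]$. The coarea formula therefore gives

$$\mathrm{TV}(\log b)+\mathrm{TV}(b/c_1-\log b)=\mathrm{TV}(b)/c_1,\qquad b\in A.$$

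Both summands are lower semicontinuous in $L^1$, so (4.3) implies $\mathrm{TV}(\ell_k)\to\mathrm{TV}(\bar\ell)$.

Write $D\bar\ell=\nu\lambda$ with $|\nu|=1$. By $(\mathbb D_2)$,

$$\lambda=|\nabla\bar\ell|\,dx+|[\bar\ell]|\,\mathcal H^{d-1}|_\Gamma.$$

Decompose $D\ell_k=h_k\lambda+\mu_k$ with $\mu_k\perp\lambda$. Given $\varepsilon>0$, Lusin's theorem provides $\xi\in C_c(\Omega;\mathbb R^d)$ with $|\xi|\le1$ and $\lambda(\{\xi\ne\nu\})<\varepsilon$. Then

$$\int_{\{\xi=\nu\}}(|h_k|-\nu\cdot h_k)\,d\lambda\le\mathrm{TV}(\ell_k)-\int\xi\cdot dD\ell_k\to\int(1-\xi\cdot\nu)\,d\lambda\le2\varepsilon.$$

Thus $|h_k|-\nu\cdot h_k\to0$ in $\lambda$-measure, and we may assume convergence $\lambda$-a.e. Since $\big|h_k-|h_k|\nu\big|^2=2|h_k|(|h_k|-\nu\cdot h_k)$, we have

$$h_k=|h_k|\nu+o(1+|h_k|)\quad\lambda\text{-a.e.} \tag{4.5}$$

*Step 3: their lengths converge.* On $\Gamma$, we have $h_k=[\ell_k]\,n/|[\bar\ell]|$. Theorem 4.1 and $(\mathbb D_4)$ give $h_k\to\nu$ $\lambda$-a.e. there, along a subsequence.

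Off $\Sigma$, we have $h_k=\nabla a_k/(a_k|\nabla\bar\ell|)$. By (4.3) and (4.4), we may assume that $\nabla u_k\to\nabla\bar z$ and $(\nabla u_k)h_k\to(\nabla\bar z)\nu$ $\lambda$-a.e. there. Together with (4.5), this gives

$$(|h_k|-1)(\nabla\bar z)\nu=o(1+|h_k|).$$

Since $(\nabla\bar z)\nu\ne0$, it follows that $|h_k|\to1$, and then that $h_k\to\nu$.

Fatou's lemma, applied to the nonnegative functions $|h_k|+1-|h_k-\nu|$, now yields

$$\limsup\Big(\int|h_k-\nu|\,d\lambda+|\mu_k|(\Omega)\Big)\le\lim\mathrm{TV}(\ell_k)-\lambda(\Omega)=0.$$

In other words, $\mathrm{TV}(\ell_k-\bar\ell)\to0$.

*Step 4: conclusion.* The functions $q_k:=\exp(\ell_k-\bar\ell)-1$ are uniformly bounded and tend to zero in BV. Their traces on $\Gamma$ therefore tend to zero in $L^1_{\rm loc}(\Gamma)$. We have $a_k-\bar a=\bar aq_k$ and

$$D(\bar aq_k)=\bar a^*Dq_k+q_k^*D\bar a,$$

where the star denotes the mean of the one-sided limits. The first term tends to zero in total mass. So does the second, because $q_k^*$ is bounded and tends to zero in $|D\bar a|$-measure. □

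**Remark 4.1.** The uniqueness in $(\mathbb D_2)$ is automatic if $V=H_0^1$, $\Sigma_0=\emptyset$, and $\nabla\bar z\ne0$ a.e. The argument follows an idea of Alessandrini [2]. If $u(b)=\bar z$ and $h=b-\bar a$, then $\operatorname{div}(h\nabla\bar z)=0$. Renormalization for locally Lipschitz fields [8] gives $\operatorname{div}(|h|\nabla\bar z)=0$ off $\Gamma$. The transmission condition $\bar j\,[h/\bar a]=0$ also passes from $h$ to $|h|$. Testing with $\bar z$ gives $\int|h||\nabla\bar z|^2=0$.

For instance, consider (1.1) in a ball with $f=1$ and a radial, piecewise smooth $\bar a$. Then $\bar a\nabla\bar z=-x/d$, so $(\mathbb D_2)$ and $(\mathbb D_4)$ hold with a single experiment.

**Remark 4.2.** A bound on the noise in $V$ alone does not suffice. In the radial example, choose smooth radial data $z_\delta$. The solution set of (2.2) is closed, convex, and invariant under rotations, so it contains a radial element. The common state therefore has a radial gradient of length at least $|x|/(dc_2)$. By Theorem 3.1 with $\Sigma=\emptyset$, no solution jumps across a sphere centered at the origin.

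We finish by showing that the exception for tangential edges is necessary.

**Example 4.1.** Let $\Omega=(0,\pi/2)\times(-1,1)$, $N=2$, $c_1=1/2$, and $c_2=3$. Let $V$ consist of all $v\in H^1$ with $v^1=0$ on $\{x_1=0\}$ and $v^2=0$ on $\{x_1=\pi/2\}$. With $E=(\sin x_1,\cos x_1)$, put

$$m(v)=\sinh(1)\int_0^{\pi/2}E\cdot\big(2v(x_1,1)+v(x_1,-1)\big)\,dx_1,$$

so that $f=0$. For small $c\ge0$, define

$$a^c=\frac{2\sinh1}{\sinh(1-c)}\ \text{ for }x_2>c,\qquad a^c=\frac{\sinh1}{\sinh(1+c)}\ \text{ for }x_2<c.$$

Then $u(a^c)=\cosh(x_2-c)E$, since this function is harmonic, has zero normal derivative on $\{x_2=c\}$, and satisfies the boundary conditions. Its gradient is invertible off that line. Any coefficient with this state is therefore constant on each side, and the boundary fluxes force it to equal $a^c$.

Take $\bar a=a^0$ and $\Sigma=\Gamma=\{x_2=0\}$. Fix a smooth nondecreasing $\beta$ that vanishes on $(-\infty,1/2]$ and has $\beta(1)=1$. Let $B=\int_0^1(\beta^2+\beta'^2)$. For small $\kappa$, the equations

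$$\alpha_\pm\sinh(1\mp\kappa)\mp\tfrac12\kappa B\alpha_\pm^2=1$$

have solutions $\alpha_\pm$ tending to $1/\sinh1$. Set

$$\eta=\cosh(x_2-\kappa),\qquad\theta=\alpha_+\beta(x_2)-\alpha_-\beta(-x_2),\qquad z_\delta=(\eta-\kappa\theta)E.$$

These data are smooth and $\|z_\delta-\bar z\|_{C^2}=O(\kappa)$, so we may take $\delta\sim\kappa$. The function

$$s:=|\nabla u(a^\kappa)|^2-|\nabla z_\delta|^2=\kappa\theta(2\eta-\kappa\theta)+\kappa\theta'(2\eta'-\kappa\theta')$$

depends only on $x_2$. It vanishes for $|x_2|\le1/2$ and satisfies $x_2s\ge0$ for small $\kappa$. Since $\eta\theta+\eta'\theta'=(\eta'\theta)'$, the choice of $\alpha_\pm$ gives $\int_0^{\pm1}s=2\kappa$.

Hence $\psi:=1-(2\kappa)^{-1}\int_0^{x_2}s$ takes values in $[0,1]$, vanishes at $\pm1$, and equals one at $x_2=\kappa$. For $b\in A$, integration by parts gives

$$\int sb=2\kappa\int\psi\,dD_2b\le2\kappa\mathrm{TV}(b),$$

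with equality for $b=a^\kappa$. By Lemma 2.1, $a^\kappa$ is the unique solution of (2.2).

Thus smooth data produce an edge on $\{x_2=\kappa\}$, where $\bar a$ has none, and $\mathrm{TV}(a^\kappa-\bar a)\to\pi$. Every hypothesis of Theorem 4.2 holds except $(\mathbb D_4)$.

## 5. CONCLUDING REMARKS

For piecewise regular data, the ELS estimate with total variation regularization creates no edges that its flux crosses, apart from those present in the data gradient. Under the stated assumptions on the noise, it recovers the contrast of transversal edges on the exact interface. Under $(\mathbb D_1)$–$(\mathbb D_4)$, it converges in the norm of BV, whereas the usual theory gives only convergence in $L^1$ and of the total variations.

We do not know whether the exponent in Theorem 4.1 is optimal. Our proofs use the fact that the derivative of the ELS functional is a difference of two energy densities. For output least squares, the derivative involves an adjoint state (see [1] for recent optimality conditions), and the argument does not carry over. It would be of interest to treat that formulation, and also the identification of the two Lamé parameters.

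## REFERENCES

[1] A. Alalabi, L. Bociu, P. Manns, Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$, arXiv:2606.17788.

[2] G. Alessandrini, An identification problem for an elliptic equation in two variables, Ann. Mat. Pura Appl. 145 (1986) 265–295.

[3] L. Ambrosio, N. Fusco, D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

[4] J. Casado-Díaz, Some smoothness results for the optimal design of a two-composite material which minimizes the energy, Calc. Var. Partial Differential Equations 53 (2015) 649–673.

[5] V. Caselles, A. Chambolle, M. Novaga, The discontinuity set of solutions of the TV denoising problem and some extensions, Multiscale Model. Simul. 6 (2007) 879–894.

[6] A. Chambolle, M. Łasica, Inclusion and estimates for the jumps of minimizers in variational denoising, arXiv:2312.01900.

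[7] Y. De Castro, V. Duval, R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization, arXiv:2307.03709.

[8] R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989) 511–547.

[9] M. S. Gockenbach, A. A. Khan, An abstract framework for elliptic inverse problems: Part 1. An output least-squares approach, Math. Mech. Solids 12 (2007) 259–276.

[10] D. N. Hào, A. A. Khan, S. Reich, Convergence rates for nonlinear inverse problems of parameter identification using Bregman distances, J. Nonlinear Var. Anal. 7 (2023) 715–726.

[11] D. N. Hào, T. N. T. Quyen, Convergence rates for total variation regularization of coefficient identification problems in elliptic equations I, Inverse Problems 27 (2011) 075008.

[12] J. A. Iglesias, G. Mercier, O. Scherzer, A note on convergence of solutions of total variation regularized linear inverse problems, Inverse Problems 34 (2018) 055011.

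[13] I. Knowles, Parameter identification for elliptic problems, J. Comput. Appl. Math. 131 (2001) 175–194.

[14] W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.

[15] T. Valkonen, The jump set under geometric regularization. Part 1: Basic technique and first-order denoising, SIAM J. Math. Anal. 47 (2015) 2587–2629.

[16] J. Zou, Numerical methods for elliptic inverse problems, Int. J. Comput. Math. 70 (1998) 211–232.
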